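# LOCAL MINIMIZERS OF THE JORDAN PRODUCT MERIT FUNCTION FOR SYMMETRIC CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Zhang, Yu and Lin proposed the merit function $\frac12(\|x\circ y\|^2+\|x_-\|^2+\|y_-\|^2)$ for the symmetric cone complementarity problem (SCCP). We determine, up to absolute constants in the exponent, how many strict local minimizers it can have on an affine problem. The maximum is $2^{\Theta(\kappa)}$, where each irreducible factor of the cone contributes its dimension to $\kappa$, except that a second-order cone contributes only the logarithm of its dimension. This order is attained by strongly monotone linear problems whose operator is arbitrarily close to the identity. For $r\times r$ semidefinite problems of this kind with solution $tI$, there can be at least $2^{(r^2-1)/10}$ strict local minimizers that are not solutions whenever $t>2\sqrt2$. If $0<t<2\sqrt2$ and the operator is close enough to the identity, the solution is the only stationary point.

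**Key words:** *symmetric cone complementarity problem, Euclidean Jordan algebra, merit function, spurious local minimizer, idempotent*

**Mathematics Subject Classification:** *90C33, 90C26, 17C20*

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathcal K$. For mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\quad G(\zeta)\in\mathcal K,\quad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1.1}$$

A common approach is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. One then needs to know whether a local method can stop elsewhere. For example, Pan et al. [13] proved that all stationary points of the Fischer-Burmeister merit function are solutions under column monotonicity, and Kong et al. [8] studied the same question for the implicit Lagrangian. On the orthant, Moré [10] and Andreani et al. [1] obtained results of this type for least squares of the complementarity products, with the sign conditions kept as constraints.

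Extending a scalar function of Tseng [17], Sun, Zhang, Yu and Lin [16] introduced

$$\psi(x,y):=\tfrac12\|x\circ y\|^2+\tfrac12\|x_-\|^2+\tfrac12\|y_-\|^2,\qquad \Psi(\zeta):=\psi(F(\zeta),G(\zeta)). \tag{1.2}$$

They showed that $\Psi$ is coercive for joint $R_0^s$-functions and gives a global error bound for solvable, jointly strongly monotone problems. Their stationarity result [16, Theorem 4.1] is more restrictive. Besides nonsingularity of $\nabla G$, it assumes that the partial gradient $\nabla_x\psi$ vanishes at the point in question. It is natural to ask whether good data make this assumption unnecessary, or at least keep the number of bad points small.

In this paper, we show that strong monotonicity and nearly perfect conditioning do neither. The largest number of strict local minimizers of $\Psi$ over all affine problems is $2^{\Theta(\kappa)}$, with $\kappa$ defined in (2.2). The same order occurs when $F$ is the identity and the linear part of $G$ is self-adjoint and arbitrarily close to the identity. Products of scalar examples give only $2^r$ minimizers in rank $r$, whereas the true order for the semidefinite cone is $2^{\Theta(r^2)}$. We know of no earlier estimate of this number. Our constants in the exponent are explicit, but the upper and lower ones do not coincide.

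The main step is to show that every linear section of the set of idempotents can be turned into a set of local minimizers. The complex degree of the corresponding variety of symmetric matrices was studied by Devriendt et al. [4] and computed by Lim and Ye [9]. We need real points, which we obtain by adapting the quadratic weights in Strassen's degeneration of matrix multiplication [14]. Our upper bound is a Bézout count, in the spirit of the counts of Nie et al. [12] and Fawzi and Safey El Din [6] for semidefinite programs. For second-order cones it uses the principle, due to Barvinok [2], that few quadratic forms generate only polynomial complexity.

Section 2 collects the background. Section 3 constructs the spurious minimizers and finds the scale at which they appear. Section 4 proves the two-sided estimate. Section 5 treats random problems, nonisolated minimizers and other merit functions. Throughout, $x_+$ and $x_-$ are the projections of $x$ onto $\mathcal K$ and $-\mathcal K$, and $S^r$ is the algebra of real symmetric $r\times r$ matrices. A local minimizer is *spurious* if it does not solve (1.1).

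## 2 Preliminaries

The facts on Jordan algebras used below can be found in [5]. As in [16], we take $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$. Then Jordan frames are orthonormal and $\|x\circ y\|\le\|x\|\|y\|$. The operator $L(x):y\mapsto x\circ y$ is self-adjoint, and it is positive definite for $x\in\mathrm{int}(\mathcal K)$. By [16, Theorem 3.5],

$$\nabla_x\psi(x,y)=y\circ(x\circ y)+x_-,\qquad \nabla_y\psi(x,y)=x\circ(x\circ y)+y_-. \tag{2.1}$$

Let $\mathcal I:=\{c\in\mathbb V\mid c^2=c\}$ be the set of idempotents, including $0$. Each $c\in\mathcal I$ gives the orthogonal *Peirce decomposition* $\mathbb V=\mathbb V_1\oplus\mathbb V_{1/2}\oplus\mathbb V_0$ into eigenspaces of $L(c)$. The spaces $\mathbb V_1$ and $\mathbb V_0$ are subalgebras with identities $c$ and $e-c$, and

$$\mathbb V_1\circ\mathbb V_0=\{0\},\quad (\mathbb V_1+\mathbb V_0)\circ\mathbb V_{1/2}\subseteq\mathbb V_{1/2},\quad \mathbb V_{1/2}\circ\mathbb V_{1/2}\subseteq\mathbb V_1+\mathbb V_0 .$$

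Every Euclidean Jordan algebra is a product of simple ones. Those of rank two are the second-order cone algebras $\mathbb L^n=\mathbb R\times\mathbb R^{n-1}$, $n\ge3$, with

$$(x_0,\bar x)\circ(y_0,\bar y)=(x_0y_0+\bar x^T\bar y,\ x_0\bar y+y_0\bar x).$$

The others are $\mathbb R$, the real, complex and quaternionic Hermitian matrices of order $r\ge3$, and one algebra of rank $3$ and dimension $27$. A simple algebra of rank $r$ contains $S^r$ as a subalgebra, and its dimension is at most $2r^2-r$ if $r\ge4$. We write $\mathbb V=\mathbb W\times\mathbb L^{n_1}\times\cdots\times\mathbb L^{n_m}$, where $\mathbb W$ has no simple factor of rank two, and put

$$n_0:=\dim\mathbb W,\qquad \kappa:=n_0+\sum_{i=1}^m\log_2n_i. \tag{2.2}$$

A solution of a square system is *nonsingular* if the Jacobian is invertible there. We need the following two known results.

**Theorem 2.1** (Multihomogeneous Bézout theorem [11])**.** *Split the unknowns of a square polynomial system into groups of sizes $k_0,\dots,k_m$. Suppose that equation $j$ has degree at most $d_{ji}$ in group $i$. Then the number of nonsingular solutions is at most the coefficient of $\prod_iT_i^{k_i}$ in $\prod_j(\sum_id_{ji}T_i)$.*

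**Theorem 2.2** (Crofton formula [7])**.** *Let $M$ be a compact $D$-dimensional submanifold of the unit sphere of a Euclidean space, and let $W$ be a uniformly random subspace of codimension $D$. Then the expected cardinality of $M\cap W$ is $2\,\mathrm{vol}(M)/\omega_{D+1}$, where $\omega_j:=2\pi^{j/2}/\Gamma(j/2)$.*

## 3 Spurious Local Minimizers for SCCP

We study the problems

$$F(\zeta):=\zeta,\qquad G(\zeta):=(I+A)(\zeta-te), \tag{3.1}$$

where $t>0$ and $A$ is linear. We write $0\preceq A\preceq\varepsilon I$ if $A$ is self-adjoint with spectrum in $[0,\varepsilon]$. In that case $F$ and $G$ are jointly strongly monotone with modulus $1$, they are joint $R_0^s$-functions, and $\nabla G$ is nonsingular. The unique solution is $te$.

For $t>2\sqrt2$, let $\beta$ be the smaller root of $2\beta^2-t\beta+1=0$, so that $0<\beta^2<1/2$. Put

$$\sigma:=t-\beta,\qquad \gamma:=\beta\sigma=1+\beta^2,\qquad a:=\beta^{-2}-2>0 .$$

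Note that $\sigma^2-3\gamma=\gamma a$. For $c\in\mathcal I$, define $\zeta_c:=te-\sigma c$. We will assume

$$a(1+2/\varepsilon)>4. \tag{3.2}$$

This holds for all small $\varepsilon>0$. It holds for $0<\varepsilon<2$ if $t=3$, and for every $\varepsilon>0$ if $t\ge4$.

**Theorem 3.1.** *Consider* (3.1) *with $t>2\sqrt2$ and $0\preceq A\preceq\varepsilon I$, where $\varepsilon>0$ satisfies* (3.2)*. Let $c\in\mathcal I\cap\ker A$. Then, for all $\zeta$ in a neighborhood of $\zeta_c$,*

$$\Psi(\zeta)\ge\Psi(\zeta_c)=\tfrac12(\gamma^2+\sigma^2)\mathrm{Tr}(c),$$

*with equality exactly when $\zeta=\zeta_d$ for some $d\in\mathcal I\cap\ker A$. In particular, $\zeta_c$ is a local minimizer. It is spurious if $c\ne0$, and strict if $c$ is isolated in $\mathcal I\cap\ker A$.*

*Proof.* We have $\zeta_c=\beta c+t(e-c)\in\mathcal K$, $G(\zeta_c)=-\sigma c$ and $\zeta_c\circ G(\zeta_c)=-\gamma c$. This gives the value of $\Psi(\zeta_c)$.

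If $\zeta$ is near $\zeta_c$, then $\mathrm{Tr}(c)$ of its eigenvalues are near $\beta$ and the others are near $t$. Let $d$ be the sum of the frame elements of $\zeta$ belonging to the first group, so that $\mathrm{Tr}(d)=\mathrm{Tr}(c)$. Subscripts below denote Peirce components with respect to $d$. Set

$$h:=\zeta-\zeta_d,\quad p:=A(\zeta-te),\quad g:=h+p,\quad \rho:=(\|h\|^2+\|p\|^2)^{1/2}.$$

Then $h_{1/2}=0$, and $\rho\to0$ as $\zeta\to\zeta_c$.

Let $x:=\zeta$ and $y:=G(\zeta)=-\sigma d+g$. Since $x_{1/2}=0$, the components of $x\circ y$ in $\mathbb V_1$ and $\mathbb V_0$ are

$$x_1\circ y_1=-\gamma d+(\beta g_1-\sigma h_1)+h_1\circ g_1,\qquad x_0\circ y_0=tg_0+h_0\circ g_0 .$$

For small $\rho$ we have $y_1=-\sigma d+g_1\in-\mathcal K$. Hence $\|y_1\|^2=\langle y,y_1\rangle\le\langle y_-,y_1\rangle$, which gives $\|y_1\|\le\|y_-\|$. Therefore

$$2\Psi(\zeta)\ge\|x_1\circ y_1\|^2+\|y_1\|^2+\|x_0\circ y_0\|^2 .$$

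We expand the right-hand side in $h$ and $g$. The constant term is $2\Psi(\zeta_c)$. Since $\gamma\beta+\sigma=\gamma\sigma$, the linear term is

$$-2\gamma\langle d,\beta g_1-\sigma h_1\rangle-2\sigma\langle d,g_1\rangle=-2\gamma\sigma\langle d,p\rangle .$$

From $-\sigma d=\zeta-te-h$ and $A^2\preceq\varepsilon A$, we get

$$-\sigma\langle d,p\rangle\ge\varepsilon^{-1}\|p\|^2-\langle h_1,p_1\rangle-\langle h_0,p_0\rangle. \tag{3.3}$$

Since $t^2>\gamma$, the quadratic term satisfies

$$\begin{aligned}&\|\beta g_1-\sigma h_1\|^2-2\gamma\langle h_1,g_1\rangle+\|g_1\|^2+t^2\|g_0\|^2\\ &\qquad\ge\gamma\big(a\|h_1\|^2-2\langle h_1,p_1\rangle+\|p_1\|^2+\|h_0+p_0\|^2\big).\end{aligned} \tag{3.4}$$

The remaining terms are $O(\rho^3)$, with a constant independent of $d$. Combining (3.3) and (3.4), we obtain

$$\begin{aligned}\frac2\gamma\big(\Psi(\zeta)-\Psi(\zeta_c)\big)\ge{}& a\|h_1\|^2-4\langle h_1,p_1\rangle+\Big(1+\frac2\varepsilon\Big)\|p_1\|^2\\ &+\|h_0\|^2+\frac2\varepsilon\big(\|p_0\|^2+\|p_{1/2}\|^2\big)-O(\rho^3).\end{aligned}$$

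By (3.2), the right-hand side is at least a fixed positive multiple of $\rho^2$ for small $\rho$. Thus $\Psi(\zeta)\ge\Psi(\zeta_c)$, and equality forces $h=p=0$, that is, $\zeta=\zeta_d$ and $Ad=0$. Conversely, such nearby points have the same value because the trace is locally constant on $\mathcal I$. □

We next construct a subspace with many isolated idempotents.

**Lemma 3.2.** *If $\mathbb V$ is simple of rank $r$, there is a subspace $U$ such that $\mathcal I\cap U$ has at least $2^{(r^2-1)/10}$ nonzero isolated points.*

*Proof.* It suffices to find $U$ inside $S^r$. For $r=1$ take $U=\mathbb R$. For $r\ge2$, let $k$ be the integer nearest to $2r/5$ and $l:=r-k$, so that $1\le k\le l$. Let $J$ consist of $k$ integers nearest to $l+1$, and let

$$E:=\{\{j,j'\}\mid 1\le j\le j'\le l,\ j+j'\in J\}.$$

Each $i\in J$ is the sum of $l-|i-l-1|$ ordered pairs from $\{1,\dots,l\}$. Since $|k-2r/5|\le2/5$,

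$$|E|\ge\frac12\Big(kl-\frac{k^2}4\Big)=\frac{r^2}{10}-\frac58\Big(k-\frac{2r}5\Big)^2\ge\frac{r^2-1}{10}.$$

For $\tau>0$ and $s\in\mathbb R^E$, define a $k\times l$ matrix with rows indexed by $J$ by

$$Z_\tau(s)_{ij}:=\begin{cases}\tau^{(i-2j)^2}s_{\{j,i-j\}}&\text{if }1\le i-j\le l,\\0&\text{otherwise.}\end{cases}$$

The linear map $Z_\tau$ is injective. Consider the square system

$$\tau^{-2(j-j')^2}\big(Z_\tau(s)^TZ_\tau(s)\big)_{jj'}=1,\qquad \{j,j'\}\in E. \tag{3.5}$$

We have $(i-2j)^2+(i-2j')^2=2(j-j')^2+2(i-j-j')^2$. So the left-hand side of (3.5) is $s_{\{j,j'\}}^2$ plus $\tau^2$ times a polynomial in $(\tau,s)$. By the implicit function theorem at the points of $\{\pm1\}^E$, we can fix $\tau>0$ for which (3.5) has $2^{|E|}$ nonsingular real solutions.

Partition $X\in S^r$ into blocks of orders $k$ and $l$, and let $\mathcal O$ be the open set where $X_{11}\succ I/2$ and $X_{22}\prec I/2$. The equation $(2X-I)^2=I$ shows that the idempotents in $\mathcal O$ are exactly the matrices

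$$C(Z):=\begin{pmatrix}\frac12\big(I+(I-4ZZ^T)^{1/2}\big)&Z\\Z^T&\frac12\big(I-(I-4Z^TZ)^{1/2}\big)\end{pmatrix},\qquad 4Z^TZ\prec I .$$

They have trace $k$, and $C(Z)_{22}=Z^TZ+O(\|Z\|^4)$ is analytic in $Z$. For $\delta>0$, let $U$ be the subspace given by

$$X_{12}\in\mathrm{range}(Z_\tau),\qquad (X_{22})_{jj'}=\delta^2\tau^{2(j-j')^2}\,\mathrm{Tr}(X)/k\quad(\{j,j'\}\in E).$$

The idempotents in $U\cap\mathcal O$ correspond homeomorphically, through $X=C(\delta Z_\tau(s))$, to the solutions $s$ of

$$\tau^{-2(j-j')^2}\delta^{-2}\big(C(\delta Z_\tau(s))_{22}\big)_{jj'}=1,\qquad\{j,j'\}\in E .$$

This system extends analytically to $\delta=0$, where it becomes (3.5). For small $\delta$ it therefore has at least $2^{|E|}$ nonsingular real solutions, and these are isolated. □

**Theorem 3.3.** *Let $\mathbb V$ be simple of rank $r$. There is an orthogonal projection $P$ with the following property. For every $t>2\sqrt2$ and every $\varepsilon>0$ satisfying* (3.2)*, the merit function of* (3.1) *with $A=\varepsilon P$ has at least $2^{(r^2-1)/10}$ spurious strict local minimizers.*

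*Proof.* Let $P$ project onto $U^\perp$, with $U$ from Lemma 3.2, and apply Theorem 3.1. □

Each of these points has a smaller value than all points of a small sphere around it. Hence every sufficiently small perturbation of the affine data leaves a spurious local minimizer near each of them.

The next theorem shows that $2\sqrt2$ cannot be lowered.

**Theorem 3.4.** *Let $0<t<2\sqrt2$ and $\eta:=\min\{t^2,1-t^2/8\}$. If $A$ is any linear operator with $\|A\|\le\sqrt\eta/2$, then $te$ is the only stationary point of the merit function of* (3.1)*.*

*Proof.* Let $h:=\zeta-te\ne0$, $p:=Ah$, $x:=\zeta$, $y:=h+p$ and $w:=x\circ y$. By (2.1),

$$\langle\nabla\Psi(\zeta),h\rangle=2\|w\|^2-t\langle w,y\rangle+\|y_-\|^2+\|x_-\|^2-t\,\mathrm{Tr}(x_-).$$

The last two terms are nonnegative. Take a spectral decomposition $y=\sum_iy_ic_i$, and put $x_i:=\langle x,c_i\rangle$ and $p_i:=\langle p,c_i\rangle$. Then $\langle w,c_i\rangle=x_iy_i$ and $x_i=t+y_i-p_i$. Bessel's inequality gives

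$$\langle\nabla\Psi(\zeta),h\rangle\ge\sum_i\big[(2x_i^2-tx_i)y_i^2+(y_i)_-^2\big].$$

If $y_i<0$, the $i$-th term is at least $(1-t^2/8)y_i^2$. If $x_i\ge t$, it is at least $t^2y_i^2$. Otherwise $0\le y_i<p_i$, and the term is at least $-t^2y_i^2/8\ge(\eta-1)y_i^2$. In every case it is at least $\eta y_i^2-p_i^2$. Thus

$$\langle\nabla\Psi(\zeta),h\rangle\ge\eta\|y\|^2-\|p\|^2>0,$$

because $\|p\|\le\sqrt\eta\,\|h\|/2$ and $\|y\|>\|h\|/2$. □

For example, take $A=P/3$ with $P$ from Theorem 3.3. With $t=2$ the solution is the only stationary point. With $t=3$ there are at least $2^{(r^2-1)/10}$ spurious strict local minimizers.

## 4 Results Related to the Number of Local Minimizers

For second-order cones, Theorem 3.3 gives only a constant. A larger $t$ gives a bound that grows with the dimension.

**Lemma 4.1.** *Let $\mathbb V=\mathbb L^n$ and $A=\mathrm{diag}(0,a_1,\dots,a_{n-1})$ with distinct $a_i>0$. For all sufficiently large $t$, the merit function of* (3.1) *has at least $2n$ strict local minimizers.*

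*Proof.* The mapping $H(z):=z\circ(I+A)(z-e)$ has components

$$H_0=z_0(z_0-1)+\sum_{i\ge1}(1+a_i)z_i^2,\qquad H_i=z_i\big((2+a_i)z_0-1\big).$$

It vanishes at $0$ and $e$, with Jacobians $-I$ and $I+A$. It also vanishes when $z_0=s_i:=1/(2+a_i)$, $z_i=\pm s_i$ and the other coordinates are zero. There the Jacobian splits into a $2\times2$ block of determinant $-2(1+a_i)s_i$ and the diagonal entries $(a_j-a_i)s_i$, $j\ne0,i$. So $H$ has $2n$ nonsingular zeros, and $\|H\|^2$ is strongly convex on small disjoint closed balls around them.

We have $t^{-4}\Psi(tz)=\frac12\|H(z)\|^2+t^{-2}R(z)$, where $R$ is convex and independent of $t$. For large $t$, this function has a unique minimizer on each ball, and that minimizer is interior. □

We now prove an upper bound that needs no monotonicity or genericity.

**Theorem 4.2.** *Let $F$ and $G$ be affine and $N:=\dim\mathbb V$. Then the number of strict local minimizers of $\Psi$ is at most*

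$$\min\Big\{12^N,\ 36^{n_0}\prod_{i=1}^m(12n_i)^5\Big\}.$$

*Proof.* Take any $M$ strict local minimizers. Surround them by disjoint closed balls such that $\Psi$ is larger on the boundary of each ball than at its center.

We first apply the smoothing of Chen and Harker [3]. For $\nu>0$, let

$$g_\nu(s):=\frac12\int_0^s\big(\tau-\sqrt{\tau^2+\nu}\big)\,d\tau .$$

As $\nu\to0$, the spectral function $\sum_ig_\nu(\lambda_i(x))$ tends to $\frac12\|x_-\|^2$ uniformly on bounded sets. By [15], its gradient is the Löwner operator of $g_\nu'$, namely the smooth mapping

$$\xi(x):=\tfrac12\big(x-(x^2+\nu e)^{1/2}\big).$$

Let $\Psi_\nu$ be $\Psi$ with both penalty terms smoothed in this way. Choose $\nu$ small and then, by Sard's theorem, a small regular value $b$ of $\nabla\Psi_\nu$. The function $\Psi_\nu-\langle b,\cdot\rangle$ has an interior minimizer on each ball. Hence $\nabla\Psi_\nu(\zeta)=b$ has at least $M$ nonsingular solutions. With $x=F(\zeta)$ and $y=G(\zeta)$, this equation reads

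$$\nabla F\,u+\nabla G\,v=b,\qquad u=y\circ(x\circ y)+\xi(x),\qquad v=x\circ(x\circ y)+\xi(y), \tag{4.1}$$

where $\nabla F$ and $\nabla G$ are the adjoints of the linear parts.

We make (4.1) polynomial by adjoining unknowns together with equations defining them. If these equations have an invertible Jacobian with respect to the new unknowns, then nonsingular solutions lift to nonsingular solutions, by the Schur complement formula.

The vector $\xi=\xi(x)$ satisfies

$$4\,\xi\circ(\xi-x)=\nu e. \tag{4.2}$$

The derivative in $\xi$ is $4L(2\xi-x)$, which is invertible because $x-2\xi\in\mathrm{int}(\mathcal K)$. Adjoin $\xi(x)$ and $\xi(y)$, and substitute for $u$ and $v$. This gives $N$ equations of degree at most three and $2N$ of degree two, so $M\le12^N$.

For the second bound, we keep $u$ and $v$ as unknowns and adjoin only the $\mathbb W$-components of $\xi(x)$ and $\xi(y)$. Together with $\zeta$, they form group $0$, of size $3N+2n_0$. The first equation in (4.1) gives $N$ linear equations. On $\mathbb W$, (4.2) and the formulas for $u,v$ give $2n_0$ equations of degree two and $2n_0$ of degree at most three.

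For the factor $\mathbb L^{n_i}$ we introduce a group $i$ of nine scalar unknowns. Write $(x_0,\bar x)$ and $(y_0,\bar y)$ for the components of $x$ and $y$ in this factor. Five of the unknowns are defined by

$$(\theta_1,\dots,\theta_5)=(x_0,\ y_0,\ \bar x^T\bar x,\ \bar y^T\bar y,\ \bar x^T\bar y). \tag{4.3}$$

In this factor $(x^2+\nu e)^{1/2}=(\alpha,\chi\bar x)$, where $\alpha>0$ and

$$\alpha^2+\chi^2\theta_3=\theta_1^2+\theta_3+\nu,\qquad \alpha\chi=\theta_1. \tag{4.4}$$

The Jacobian determinant in $(\alpha,\chi)$ is $2(\alpha^2-\chi^2\theta_3)$. It is positive since the square root is interior to the cone. We adjoin $\alpha,\chi$ and the analogous pair for $y$. The formula for $u$ in this factor becomes

$$u_0=\theta_1\theta_2^2+2\theta_2\theta_5+\theta_1\theta_4+\frac{\theta_1-\alpha}2,\qquad \bar u=\Big(\theta_2^2+\frac{1-\chi}2\Big)\bar x+(2\theta_1\theta_2+\theta_5)\bar y,$$

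and the formula for $v$ is symmetric. These $2n_i$ equations have degree at most one in group $0$ and at most three in group $i$.

The Jacobian of all defining equations in the new unknowns is block triangular with invertible diagonal blocks. By Theorem 2.1, $M$ is at most the coefficient of $T_0^{3N+2n_0}\prod_{i\ge1}T_i^9$ in

$$T_0^N(2T_0)^{2n_0}(3T_0)^{2n_0}\prod_{i=1}^m(T_0+3T_i)^{2n_i}(2T_0+T_i)^5(3T_i)^2(2T_i)^2 .$$

This coefficient equals $36^{n_0}\prod_i(36B_i)$, where $B_i$ is the coefficient of $T^5$ in $(1+3T)^{2n_i}(2+T)^5$. That polynomial is dominated coefficientwise by $32\exp((6n_i+\frac52)T)$. Since $n_i\ge3$,

$$36B_i\le\frac{36\cdot32}{5!}(7n_i)^5\le(12n_i)^5 .$$

This proves the second bound. □

Let $\mu(\mathcal K)$ be the largest number of strict local minimizers of $\Psi$ over all affine $F$ and $G$. Let $\mu_\varepsilon(\mathcal K)$ be the largest number over the problems (3.1) with $t>0$ and $0\preceq A\preceq\varepsilon I$. In the latter problems all minimizers but one are spurious. Our main result compares the two numbers.

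**Theorem 4.3.** *For every symmetric cone $\mathcal K$ and every $\varepsilon>0$,*

$$2^{\kappa/20}\le\mu_\varepsilon(\mathcal K)\le\mu(\mathcal K)\le2^{17\kappa}.$$

*Proof.* The upper bound follows from Theorem 4.2, since $36\le2^{17}$ and $(12n)^5\le n^{17}$ for $n\ge3$.

For the lower bound, take $A$ block diagonal. On each $\mathbb L^{n_i}$ use Lemma 4.1 with all $a_j\le\varepsilon$, and on the other simple factors use Theorem 3.3. One sufficiently large $t\ge4$ serves for all factors. Since $\Psi$ is separable, the numbers of strict local minimizers multiply.

The factor $\mathbb L^{n_i}$ contributes at least $2n_i$. A simple factor of rank $r\ne2$ and dimension $n$ contributes, with its solution, at least

$$1+2^{(r^2-1)/10}\ge2^{n/20}.$$

This inequality is clear for $r=1$. For $r=3$ it follows from $n\le27$ and $1+2^{0.8}>2^{1.35}$. For $r\ge4$ it follows from $n\le2(r^2-1)$. □

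Thus the maximum is $2^{\Theta(n)}$ for $\mathbb R^n_+$ and $2^{\Theta(r^2)}$ for the semidefinite cone of order $r$. For a product of $m$ second-order cones of dimension $n\ge3$, it is $n^{\Theta(m)}$.

## 5 Further Examples

The subspace in Lemma 3.2 involves widely separated scales. We first show that random subspaces give the same order on average. In the next two examples, $\mathbb V=S^r$, $t=3$, $0<\varepsilon<2$, and $A$ is $\varepsilon$ times the orthogonal projection onto $U^\perp$.

**Example 5.1.** Let $r=2k$ and $U:=\mathbb Re\oplus W$, where $W$ is a uniformly random subspace of codimension $k^2$ in the traceless matrices. Then the expected number of spurious strict local minimizers is at least $\exp(r^2/16-O(r\ln r))$.

To see this, let $M:=\{(2c-e)/\sqrt r\mid c\in\mathcal I,\ \mathrm{Tr}(c)=k\}$, a $k^2$-dimensional submanifold of the unit sphere of traceless matrices. The idempotents of trace $k$ in $U$ correspond to the points of $M\cap W$. By Theorem 2.2 this set is almost surely finite, and then Theorem 3.1 makes each point a spurious strict local minimizer.

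The Grassmannian of $k$-planes in $\mathbb R^{2k}$ has volume $\prod_{j=1}^k\omega_{k+j}/\omega_j$ in its standard invariant metric, which is $\|dZ\|^2$ at $Z=0$ in the chart $C(Z)$. The metric of $M$ is $4/k$ times this one. So the expected cardinality of $M\cap W$ is

$$\frac{2}{\omega_{k^2+1}}\Big(\frac4k\Big)^{k^2/2}\prod_{j=1}^k\frac{\omega_{k+j}}{\omega_j}. \tag{5.1}$$

Stirling's formula gives

$$\ln\omega_n=\frac n2\Big(1+\ln\frac{2\pi}n\Big)+O(\ln n),\qquad \sum_{j\le n}\ln\omega_j=\frac{n^2}4\Big(\frac32+\ln\frac{2\pi}n\Big)+O(n\ln n).$$

Hence the logarithm of (5.1) is $k^2/4+O(k\ln k)$, as claimed.

**Example 5.2.** Let $Y$ be any nonempty algebraic subset of a real projective space. Then there are $r$, $U$ and an open set $\Omega\subset S^r$ such that the minimizers of $\Psi$ on $\Omega$ are spurious and form a set homeomorphic to $Y$.

Indeed, by summing squares, $Y$ is the zero set of one form of even degree $2q$. The Veronese embedding of degree $q$ has an image defined by quadrics and turns this form into a quadric. So $Y$ is homeomorphic to a set $\{[z]\mid z^TQ_jz=0\text{ for all }j\}$ with $Q_j\in S^r$. Let $U$ be the orthogonal complement of the $Q_j$. The map $[z]\mapsto zz^T/z^Tz$ identifies that set with the idempotents of trace one in $U$. It remains to take for $\Omega$ the union of the open neighborhoods given by Theorem 3.1.

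Finally, we show that changing the weights or exponents in (1.2) does not remove the phenomenon. Let $\psi_0:\mathbb R^2\to\mathbb R_+$ be continuously differentiable and vanish exactly on the complementary pairs.

**Definition 5.3.** A continuously differentiable $\widehat\psi:\mathbb V\times\mathbb V\to\mathbb R$ is an *extension* of $\psi_0$ if it is invariant under the automorphisms of $\mathbb V$, acting on both arguments, and

$$\widehat\psi\Big(\sum_ix_ic_i,\sum_iy_ic_i\Big)=\sum_i\psi_0(x_i,y_i)$$

for every Jordan frame $\{c_i\}$ and all real $x_i,y_i$.

**Theorem 5.4.** *Suppose that, for some $\ell,t>0$, the function $f(s):=\psi_0(s,\ell(s-t))$ has a strict local minimizer $s^*\ne t$ with $\vartheta:=\partial_2\psi_0(s^*,\ell(s^*-t))\ne0$. Let $\widehat\psi$ be an extension of $\psi_0$ to a simple algebra of rank $r$. Then there are self-adjoint operators $A$ of arbitrarily small norm for which*

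$$\zeta\mapsto\widehat\psi\big(\zeta,\ell(I+A)(\zeta-te)\big)$$

*has spurious local minimizers in at least $2^{(r^2-1)/10}$ disjoint closed balls. Each has a smaller value than every point on the boundary of its ball.*

*Proof.* Now put $\zeta_d:=te+(s^*-t)d$ for $d\in\mathcal I$. We claim that

$$\nabla_y\widehat\psi\big(\zeta_d,\ell(\zeta_d-te)\big)=\vartheta d. \tag{5.2}$$

Changing the sign of the Peirce space $\mathbb V_{1/2}$ of $d$ is an orthogonal automorphism fixing both arguments. So the gradient lies in $\mathbb V_1\oplus\mathbb V_0$. Any $g\in\mathbb V_1\oplus\mathbb V_0$ shares a frame with $d$, and $\nabla\psi_0(t,0)=0$. Thus the derivative in the direction $g$ is $\vartheta\langle d,g\rangle$, which proves (5.2).

Take $U$ from Lemma 3.2 and let $P$ project onto $U^\perp$. Let $\Psi_\delta$ be the function in the statement with $A=\pm\delta P$, where the sign is that of $\vartheta(s^*-t)$. The derivative $\partial_\delta\Psi_\delta(\zeta)$ is jointly continuous. By (5.2), its value at $(0,\zeta_d)$ is $\ell\,|\vartheta(s^*-t)|\,\|Pd\|^2$.

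Let $c\ne0$ be isolated in $\mathcal I\cap U$. Since $\Psi_0(\zeta)=\sum_if(\lambda_i(\zeta))$, there is a closed ball $B$ around $\zeta_c$ on which $\Psi_0\ge\Psi_0(\zeta_c)$, with equality only at points $\zeta_d$. Shrink $B$ so that $te\notin B$ and $Pd\ne0$ whenever $\zeta_d\in B$ and $d\ne c$. Note that $\Psi_\delta(\zeta_c)=\Psi_0(\zeta_c)$ for all $\delta$.

Suppose that $\Psi_{\delta_j}(\zeta^j)\le\Psi_0(\zeta_c)$ for some $\delta_j\downarrow0$ and $\zeta^j\in\partial B$. Along a subsequence, $\zeta^j$ tends to some $\zeta_d\in\partial B$. Since $\partial_\delta\Psi_\delta>0$ near $(0,\zeta_d)$, we get $\Psi_{\delta_j}(\zeta^j)>\Psi_0(\zeta^j)\ge\Psi_0(\zeta_c)$ for large $j$, a contradiction.

So, for small $\delta>0$, the minimum of $\Psi_\delta$ on $B$ is attained only in the interior. It is spurious because $te$ is the only solution when $\delta<1$. We apply this to disjoint balls for the idempotents of Lemma 3.2. □

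The assumption of Theorem 5.4 holds for

$$\psi_0(x,y)=\big(\alpha_0|xy|^{p_0}+\alpha_1|x_-|^{p_1}+\alpha_2|y_-|^{p_2}\big)^q,\qquad \alpha_i>0,\quad p_i>1,\quad q\ge1 .$$

Indeed, take $\ell=t^{-2}$ with $t$ large. Then $f'(0)<0$ and

$$f(0)^{1/q}=\alpha_2t^{-p_2}<\alpha_04^{-p_0}\le f(t/2)^{1/q}.$$

So $f$ has a local minimizer in $(0,t/2)$. It is strict because $f$ is analytic and nonconstant there, and $\vartheta<0$. Theorem 5.4 therefore covers every positive reweighting of (1.2) and the variant with $\langle x^2,y^2\rangle$ in place of $\|x\circ y\|^2$. It also covers the squared norm of the complementarity function $(x\circ y)^2+(x_-)^2+(y_-)^2$ of [16].
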